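# Characterizing the permissiveness of timed automata with cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permissive strategy in a timed automaton offers intervals of delays, and must reach a target however an opponent selects the delays in them. The permissiveness of the automaton is the supremum of the lengths that can be guaranteed for all these intervals. Clement, Jéron, Markey and Mentré computed it for acyclic automata, and left automata with cycles open.

We determine which positive reals are the permissiveness of a timed automaton with integer constants and any number of clocks. A real $r>0$ occurs if, and only if, $r-a/b$ can be computed with relative error $1/N$ in time polynomial in $a+b+N$. In particular, a positive non-Liouville number occurs exactly when it can be computed within $2^{-n}$ in time $2^{O(n)}$. This includes $\pi$ and all positive algebraic numbers. We also show that the permissiveness of any timed automaton can be compared exactly with a positive rational in exponential time.

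## 1 Introduction

Timed automata [AD94] describe real-time systems by means of finitely many clocks, which are compared with integer constants. Their verification rests on a finite abstraction, the region graph. The optimal quantities that this abstraction provides, such as the least time needed to reach a location, are typically rational.

A run of the model may however depend on delays that no device can produce exactly. Several semantics account for this, by enlarging guards [Pur00], by considering tubes of trajectories [GHJ97], or by letting an opponent perturb the delays [CHP11, SBMR13, BMS15]. For a designer, the natural question is then *how much* imprecision a model tolerates.

Permissive strategies [BFM15] formalize this question: the player offers an interval of delays, and the opponent selects the delay that takes place. Clement, Jéron, Markey and Mentré [CJMM20] measure a strategy by its shortest interval. They compute the optimal value, called *permissiveness*, in acyclic automata and games, where it is rational when finite. They leave cycles open, with the intuition that iterating a cycle should be useless.

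In this paper, we characterize the values of permissiveness in arbitrary timed automata (Theorem 1). The characterization involves both computational complexity and Diophantine approximation. For instance, some timed automaton has permissiveness exactly $\pi$, and another has Liouville's constant. On the other hand, some polynomial-time computable numbers are too close to rationals to occur.

One direction is an algorithm. It decides in exponential time whether the permissiveness is below, equal to, or above a given positive rational. For a fixed automaton, it also approximates the difference with small *relative* error, even when this difference is exponentially small in the denominator.

The other direction builds an automaton that computes the digits of its own permissiveness. The obstacle is that every clock reset is perturbed, so that the automaton has no precise memory. We let the opponent maintain the memory, and let the player challenge his errors. A challenge requires a computation, which the opponent can corrupt in turn, but only by making a larger error. After finitely many challenges, the error is large enough for a finite control to detect.

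Section 2 gives the definitions and states the characterization. Section 3 presents the algorithm, and Section 4 the construction. The proofs of the technical lemmas are in the appendix.

## 2 Definitions

### 2.1 Timed automata

A *timed automaton* $\mathcal A$ has finite sets of clocks, locations and transitions. A transition has a source, a destination, a set of clocks to be reset, and a *guard*. A guard is a conjunction of constraints $x\sim c$, with $x$ a clock, $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. We omit invariants, which can be included in the guards.

A *configuration* $(\ell,v)$ consists of a location and a valuation of the clocks. A transition from $\ell$ can be taken after a delay $d\ge0$ if $v+d$ satisfies its guard. We fix an initial location, where all clocks start at $0$, and a target location.

### 2.2 Permissive strategies

For $p\ge 0$, the game $\Gamma_p$ is played as follows. In configuration $(\ell,v)$, the *player* (she) offers a transition and a closed interval $I\subseteq\mathbb R_{\ge0}$ of length at least $p$, such that $v+d$ satisfies the guard for all $d\in I$. The *opponent* (he) selects $d\in I$, and the transition is taken after delay $d$. The player wins if the target is reached. She loses if she has no move, or if the play is infinite. Like all turn-based reachability games, $\Gamma_p$ is determined.

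**Definition 1 ([CJMM20]).** The *permissiveness* of $\mathcal A$ is
$$\operatorname{Perm}(\mathcal A)=\sup\{p\ge0\mid\text{the player wins }\Gamma_p\}.$$

*Remark 1.* Games with a given rational jitter can be solved in exponential time [CHP11]. This approach yields additive approximations of the permissiveness. It does not tell whether the permissiveness equals a given rational, which depends on all nearby values of $p$. The existence of some positive admissible perturbation is decided, in several settings, in [SBMR13, ORS14, BMS15, BBDO24]. The largest one is computed in [BMRS19] for a given lasso. Our algorithm allows arbitrary cycles and any positive rational threshold.

### 2.3 Feasible real numbers

Algorithms output integers in binary, and rationals as pairs of integers.

**Definition 2.** A real $r$ has *feasible distances* if some algorithm, given positive integers $a,b,N$, computes in time polynomial in $a+b+N$ a rational $d$ such that
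$$|d-(r-a/b)|\le |r-a/b|/N.$$
It is *Kronecker-feasible* if some algorithm, given integers $0\le j<N$, computes in time polynomial in $N$ integers $K\ge1$ and $c$ such that
$$j/N<Kr-c<(j+1)/N.$$

The second property is an effective form of the density of the multiples of an irrational number modulo $1$. Our main result is the following.

**Theorem 1.** *For a real $r>0$, the following are equivalent:*

1. *$r$ is the permissiveness of a timed automaton;*
2. *$r$ has feasible distances;*
3. *$r$ is rational or Kronecker-feasible.*

Theorem 2 will prove $(1)\Rightarrow(2)$, and Theorem 3 will prove $(3)\Rightarrow(1)$. The remaining implication and the corollary below are proved in Appendix A.

**Lemma 1.** *A positive irrational with feasible distances is Kronecker-feasible.*

Recall that $r$ is *non-Liouville* if, for some $\mu$, we have $|r-a/b|\ge(b+1)^{-\mu}$ whenever $a/b\ne r$.

**Corollary 1.** *Let $r>0$.*

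1. *If $r$ is non-Liouville, then it is a permissiveness if, and only if, it can be computed within $2^{-n}$ in time $2^{O(n)}$.*
2. *If $r$ is irrational and can be computed within $2^{-n}$ in time polynomial in $n$, then it is a permissiveness if, and only if, for some $\mu$, all fractions satisfy $|r-a/b|\ge2^{-(b+1)^\mu}$.*

*Example 1.* By the first item, all positive algebraic numbers occur, and so does $\pi$, which is non-Liouville [Mah53]. By the second item, $\sum_{k\ge1}10^{-k!}$ occurs, whereas $\sum_k 1/t_k$, with $t_0=2$ and $t_{k+1}=2^{2^{t_k}}$, does not.

The best permissiveness achievable within a fixed number of steps is definable in linear arithmetic, hence rational when finite. In an automaton of permissiveness $\pi$, approaching the optimum therefore requires unboundedly many passes through cycles.

*Remark 2.* Theorem 1 is in the spirit of the characterization of the entropies of multidimensional shifts of finite type [HM10]. Timed automata with irrational constants are known to have undecidable reachability [Mil00]. Here the constants are integers, and the irrational number only arises as the value of a game.

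## 3 Comparing permissiveness with rational numbers

This section proves the following result.

**Theorem 2.**

1. *Given a timed automaton $\mathcal A$ and a rational $q>0$, with numbers in binary, one can decide in exponential time whether $\operatorname{Perm}(\mathcal A)$ is less than, equal to, or greater than $q$.*
2. *If $\operatorname{Perm}(\mathcal A)$ is a positive real, it has feasible distances.*

As with shrunk difference-bound matrices [SBM14], we write bounds on clock differences as an integer plus a multiple of a small parameter. We view the multipliers as resources in a game.

### 3.1 Budget games

A *budget game* of dimension $d$ is played by Eve and Adam on a finite graph, with $d$ registers. The registers start at $0$ and range over $[0,G]$, where $G\ge2$ is a real parameter.

Adam's edges leave the registers unchanged. When Eve takes an edge, she replaces their values $x$ with values $x'$ of her choice, subject to a set of constraints labelling the edge. These have four forms, where $i\ne j$:
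$$\underbrace{x'_i\le x_h}_{\text{copy}}\qquad \underbrace{x'_i+x'_j\le x_h}_{\text{split}}\qquad \underbrace{x'_i+x'_j\le x_h+G}_{\text{carry}}\qquad \underbrace{1\le x_h}_{\text{test}}.$$
Terminal vertices are labelled with their winner, and Eve loses if she cannot move. Infinite plays are either all won or all lost by Eve.

Increasing $G$ can only help Eve. We write $G^*$ for the infimum of the values for which she wins. The following lemma is proved in Appendix B.

**Lemma 2.** *Consider a budget game of size $s$ and dimension $d$.*

1. *Whether $G^*$ is finite can be decided in time $(2s)^{\operatorname{poly}(d)}$.*
2. *For fixed $d$, if $G^*$ is finite, one can compute in time polynomial in $s+N$ an integer $\hat G$ such that $\hat G\le G^*\le(1+1/N)\hat G+3$.*

### 3.2 From timed automata to budget games

Let $q=a/b$. We multiply all constants of $\mathcal A$ by $b$, so that the threshold becomes the integer $a\ge1$. Let $M_0$ be the largest resulting constant, and $M=M_0+a+2$. We add a clock that every transition resets and that every guard bounds by $M$.

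This does not change the winner of $\Gamma_p$ for $p\le a+1$. Indeed, the player may use intervals of length exactly $p$. An interval starting after $M_0+1$ can then be replaced with $[M_0+1,M_0+1+p]$, since clock values above $M_0$ are indistinguishable. Hence the permissiveness $\rho$ of the new automaton satisfies
$$\min(\rho,a+1)=\min(b\operatorname{Perm}(\mathcal A),a+1).\tag{1}$$

Fix a sign $\sigma$. We call Eve the player if $\sigma=1$, and the opponent if $\sigma=-1$. Adam is the other side. We set
$$\Delta=\sigma(\rho-a),\qquad p=a+\sigma/G.$$

We first restate $\Gamma_p$ as a game $H_p$ on dates. Its variables are the current date $\tau_0$, the date $\tau_x$ of the last reset of each clock $x$, and two temporary dates $s,t$. A round has three steps.

1. The player picks a transition and a date $s$. She asserts $s\ge\tau_0$, as well as $s\ge\tau_x+c$ for each lower bound $c$ on a clock $x$ in the guard, and $s+p\le\tau_x+c$ for each upper bound.
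2. The opponent picks $t$, and asserts $t\ge s$ and $t\le s+p$.
3. The date $t$ is copied to $\tau_0$ and to the variables of the reset clocks, and $s,t$ are discarded. Eve may also discard a variable $\tau_x$, by asserting $\tau_0\ge\tau_x+M+1$. Clock $x$ is then treated as larger than $M$ until its next reset.

Each assertion can be challenged at once by the other side, which ends the play. Eve then wins if the *final inequality* holds. This is her own assertion, or the reverse non-strict inequality of Adam's assertion. Plays without a challenge are won as in $\Gamma_p$. For both signs $\sigma$, every final inequality has the form
$$y-y'\ge c+k/G,\qquad c\in\mathbb Z,\quad k\in\{0,1\}.\tag{2}$$

**Lemma 3.** *Let $0<h\le1$ and $2h<p$. The player wins $H_p$ if $\rho>p+2h$, and the opponent wins if $\rho<p-2h$. The winner can pick all dates in $[\tau_0,\tau_0+M]$, and win every challenge by a margin of at least $h$. If the winner is Eve, she can discard $\tau_x$ whenever $\tau_0\ge\tau_x+M+2$.*

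*Proof.* In the first case, the player follows a winning strategy of $\Gamma_{p+2h}$. She picks $s$ so that $[s-h,s+p+h]$ lies in the interval of dates offered by that strategy, and challenges any $t$ outside $[s-h,s+p+h]$.

In the second case, the opponent challenges any assertion of step 1 that is violated by at least $h$. If there is none, the dates $[s+h,s+p-h]$ form a legal move of $\Gamma_{p-2h}$, even for strict guards. He answers it with a winning strategy of that game.

Eve's discards in the statement hold with margin $1$. If the winner is Adam, he challenges the discards for which $\tau_0\le\tau_x+M$, and the other discards are harmless. ∎

**Lemma 4.** *One can build a budget game of dimension $O(\kappa^2)$ and size $|\mathcal A|\cdot M^{O(\kappa^2)}$, where $\kappa$ is the number of clocks, such that $G^*$ is finite if, and only if, $\Delta>0$. In that case,*
$$1/\Delta\le G^*\le\max(M+16,\ 1/\Delta+2).$$

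*Proof.* We replace the dates of $H_p$ with lower bounds $m(y,y')$ on their differences $y-y'$. Initially all bounds are $0$, and $m(y,y)$ is always $0$.

A *cut* is a family $(A_y,B_y)$ indexed by the existing variables, such that
$$A_y+B_{y'}\le m(y,y')\quad\text{for all }y,y'.\tag{3}$$
If a valuation satisfies the bounds, then (3) gives $\max_y(y+B_y)\le\min_y(y-A_y)$. So there is a date $\tau$ that *realizes* the cut, in the sense that $y-\tau\ge A_y$ and $\tau-y\ge B_y$ for all $y$.

The discrete choices are those of $H_p$. The other moves are translated as follows.

- To pick a date $z$, Eve gives a cut. We set $m(y,z)=A_y$ and $m(z,y)=B_y$.
- When Adam should pick $z$, we set $m(z,y)=m(\tau_0,y)$ and $m(y,z)=m(y,\tau_0)-M$. Eve may then ask at most $G$ questions. A question is a cut over the variables other than $z$. Adam answers by replacing either all $m(y,z)$ with $A_y$, or all $m(z,y)$ with $B_y$.
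- Copying or discarding a variable copies or deletes its bounds.
- Eve wins a final inequality (2) if $m(y,y')\ge c+k/G$.

*Encoding.* We write each bound, and each entry of a cut, as $c+k/G$. The integer $c\in[-4M,4M]$ is stored in the vertex, and $k\in[0,G]$ in a register. Eve loses if an integer leaves its range.

Let $c_1,c_2,c$ be the integer parts in an inequality (3). The inequality becomes a split if $c_1+c_2=c$, and a carry if $c_1+c_2=c-1$. It needs no constraint if $c_1+c_2$ is smaller, and we forbid larger values. Similarly, a final inequality is decided by the integer parts, with a test if they are equal and $k=1$.

These rules imply the intended inequalities, and are equivalent to them when Eve keeps these registers below $G$. Bounds are preserved by copy constraints, which only allow Eve to weaken them. To limit the number of questions, Eve sets an extra register freely, and at each question splits off a part that must pass a test. The resulting game has the announced size and dimension.

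*If $1/G>\Delta$, Adam wins.* He follows the strategy of Lemma 3 for a small $h$, and maintains a valuation satisfying the bounds. When Eve picks a date by a cut, he assigns it a value realizing the cut. When he has picked $z$ and Eve asks a question, he realizes her cut by some $\tau$. He selects the $A_y$ if $z\le\tau$, and the $B_y$ otherwise. A final inequality that is false in his valuation does not follow from the bounds, so he wins.

*If $\Delta>0$ and $G\ge\max(M+16,1/\Delta+2)$, Eve wins.* Let $h=1/G^2$. Then $1/G+2h<1/(G-2)\le\Delta$, so Lemma 3 provides her with a strategy in $H_p$. She maintains a play of this strategy whose current valuation $v$ satisfies
$$m(y,y')\ge v(y)-v(y')-h.\tag{4}$$
For any date $\tau$, the numbers $A_y=v(y)-\tau$ and $B_y=\tau-v(y)-h$ form a cut, which we call the cut at $\tau$. She picks her own dates with such cuts.

For a date $z$ of Adam, she starts from $[\tau^-,\tau^+]=[v(\tau_0),v(\tau_0)+M+1]$. She repeatedly asks the cut at the midpoint, and keeps the half indicated by the answer. This preserves
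$$m(z,y)\ge\tau^--v(y)-h,\qquad m(y,z)\ge v(y)-\tau^+.$$
After $\lceil\log_2((M+1)G^2)\rceil\le G$ questions, the interval has length at most $h$. She then sets $v(z)=\tau^-$, which restores (4).

All dates in use differ by at most $2M+3$, so the integer parts stay in range. By (4) and the margin $h$, she wins every challenge. ∎

### 3.3 Computing the distance to the threshold

*Proof of Theorem 2.* Applying Lemmas 4 and 2(1) for both signs determines the sign of $\rho-a$. By (1), it is the sign of $\operatorname{Perm}(\mathcal A)-q$. This takes exponential time, and time polynomial in $a+b$ when $\mathcal A$ is fixed.

Now fix $\mathcal A$, with positive finite permissiveness $r$. Comparisons with the multiples of $1/Q$ give $r$ within $1/Q$, in time polynomial in $Q$.

Given $a,b,N$, we output $0$ if $r=a/b$. Otherwise we take the sign for which $\Delta>0$, and compute $\hat G$ by Lemma 2(2). There are two cases.

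- If $\hat G>N(M+16)$, then $1/\Delta\le G^*\le1/\Delta+2$. Hence $1/\hat G$ approximates $\Delta$ with relative error $O(1/N)$. Moreover $\Delta<1$, so that $r-a/b=\sigma\Delta/b$ by (1).
- Otherwise $1/\Delta\le2N(M+16)+3$. By (1), $|r-a/b|$ is then at least inverse polynomial in $a+b+N$, and an additive approximation of $r$ suffices.

Multiplying $N$ by a constant gives the required precision. ∎

## 4 Building timed automata with prescribed permissiveness

**Theorem 3.** *If $r>0$ is rational or Kronecker-feasible, then it is the permissiveness of a timed automaton with closed guards.*

For $r=a/b$, take a line of $b$ transitions without resets, whose only constraint is $x\le a$ on the last transition. From now on, we fix a Kronecker-feasible $r>0$.

Settling a computation by challenging one of its steps is an idea familiar from refereed games [FK97]. Correcting errors through a hierarchy of scales is familiar from self-simulating automata [Gác86]. Here the same finite set of clocks serves at all scales.

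### 4.1 Programming with intervals

A *program* has a finite control and finitely many real variables. Its instructions are assignments $x:=y+c$ with $c\in\mathbb Z$, finite choices made by the player, $\mathsf{win}$, $\mathsf{lose}$, and
$$x:=\mathsf{pick}(y,y').$$
In this last instruction, the player offers a closed interval of length at least $p$ contained in $[y,y']$, and the opponent selects $x$ in it. She loses if there is no such interval. Either bound may be omitted, which we write with a dot. The player's goal is to reach $\mathsf{win}$.

A program is *short-lived* if, for some $g$, every value is used at most $g$ instructions after the pick from which it derives.

**Lemma 5.** *Assume that the opponent wins a short-lived program for $p=r$. Assume also that, for some $R$ and all $p<r$ close enough to $r$, the player wins while offering only intervals within $[-R,R]$. Then $r$ is the permissiveness of a timed automaton with closed guards.*

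*Proof.* We use one transition per instruction. Instructions other than picks are treated as unconstrained picks whose result is ignored. We write the date of the $i$-th transition as $iT+t_i$, for a fixed integer $T$, and regard $t_i$ as the value picked.

We reset $g$ clocks in turn. At the $i$-th transition, the clock $x$ that was reset $k\le g$ transitions earlier shows $kT+t_i-t_{i-k}$. Every variable in use equals some $t_{i-k}+c$, where $k\ge1$ and $c$ are bounded and can be stored in the location. The bound $t_i\ge t_{i-k}+c$ is then the guard $x\ge kT+c$, and upper bounds are similar.

Take $T\ge2(R+r)$, and larger than all $|c|$, so that guard constants are nonnegative. The automaton then differs from the program only in requiring nonnegative delays. This only restricts the player. Her winning strategies meet the requirement if she offers $[0,r]$ at the ignored picks. ∎

We now define some macros, and analyse them for $p=r$. The player's strategies remain legal for smaller $p$.

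**Raising and lowering.** In $x:=\mathsf{pick}(x,\cdot)$, the opponent can force an increase of at least $r$, and the player an increase of at most $r$. Let $\theta=Kr-c$ with $K\ge1$. Repeating this instruction $K$ times and subtracting $c$ gives an operation $x\oplus\theta$. The opponent can force its result to be at least $x+\theta$, and the player at most $x+\theta$.

Symmetrically, the opponent can force $x\ominus\theta$ to be at most $x-\theta$, and the player at least $x-\theta$. The available values of $\theta$ are dense in $\mathbb R$.

**Real choices of the opponent.** Fix an available $\theta\in(-2r/3,-r/2)$, and let
$$\mathsf{near}(b)=\mathsf{pick}(b\oplus\theta,\ b\ominus\theta).$$
The player can make $[b-r/2,b+r/2]$ a legal offer. The opponent can force every legal offer to lie in $[b-2r/3,b+2r/3]$, hence to contain $[b-r/3,b+r/3]$.

A *datum* is a pair $(b,t)$, obtained by $b:=\mathsf{pick}(\cdot,\cdot)$ followed by $\lceil3/r\rceil$ nested applications of $\mathsf{near}$. Its value is $t-b$. The opponent can give it any value in $[0,1]$. The player can keep this value in $[-B,B]$, for a fixed integer $B\ge1$, using uniformly bounded intervals.

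**Finite choices of the opponent.** Fix an available $\theta'\in(-4r/3,-r)$. After $b:=\mathsf{pick}(\cdot,\cdot)$ and $t:=\mathsf{near}(b)$, the player selects one of two branches. They start with $\mathsf{pick}(b\oplus\theta',t)$ and $\mathsf{pick}(t\oplus\theta',b)$, respectively. She can pass the first if $t\ge b$, and the second if $t\le b$. The opponent can block either one by taking $t=b\mp r/3$. So programs may also contain finite choices of the opponent.

**Meters.** A *meter* is a pair of variables $(x,y)$, with value $z=y-x$. A *letter* is a triple $(k,c,h)$, where $k\in\{2,3\}$, $h\in\{0,1\}$, and $c$ is an integer with $|c|\le C$. We take $C=\lceil3B+12+7r\rceil$. Applying a letter has three steps.

1. Set $y:=y\oplus((k-1)r-c)$ and $x:=x\ominus r$.
2. Add the same integer to $x$ and $y$. The player chooses it in a fixed, sufficiently large, finite range.
3. If $h=1$, execute $t:=\mathsf{pick}(\cdot,\cdot)$, and let the opponent replace the meter with $(x,t)$ or $(t,y)$.

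The *nominal* effect of the letter is $z\mapsto z+kr-c$, followed by $z\mapsto(z+r)/2$ if $h=1$.

The opponent can keep the value at least nominal. Indeed, both maps are increasing, and if the offer in step 3 contains $[s,s+r]$, then one of $s+r-x$ and $y-s$ is at least $(z+r)/2$.

The player can keep the value at most nominal. She maintains numbers $\tilde x\le x$ and $\tilde y\ge y$ whose difference is the nominal value. She offers $[\tilde y,\tilde y+r]$ to raise $y$, and $[\tilde x-r,\tilde x]$ to lower $x$. In step 3, she offers the interval of length $r$ centred at $(\tilde x+\tilde y)/2$. As long as the nominal values between letters stay in $[-C-1,C+1]$, step 2 lets her keep $\tilde x$, and hence all her offers, uniformly bounded.

A meter is *closed* by executing $\mathsf{pick}(y,x)$, which is possible exactly when $z+r\le0$. For a word $w$ of letters, we define a pair $(K(w),c(w))$. It is $(1,0)$ for the empty word, and prefixing a letter $(k,c,h)$ to $w$ gives
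$$\bigl(K(w)+k,\ c(w)+c\bigr)\ \text{ if }h=0,\qquad\bigl(2K(w)+1+k,\ 2c(w)+c\bigr)\ \text{ if }h=1.\tag{5}$$
By induction, the player can force her way through $w$ and then close the meter if, and only if, its initial value is at most
$$\Theta(w)=c(w)-K(w)r.$$

The next lemma, proved in Appendix C, is where we use the algorithm of Definition 2. The parameters $m$ and $E$ will account for letters that were applied before $w$.

**Lemma 6.** *There is an algorithm with the following behaviour. It takes integers $n\ge2$, $0\le m\le n$ and $0\le E\le Cn$, and a number $\gamma\in n^{-7}\mathbb Z$ with $|\gamma|\le B+1$. In time polynomial in $n$, it either fails or returns a nonempty word $w$ such that*
$$\gamma-n^{-7}<\Theta(w)+E-2mr<\gamma.$$
*If $|E-2mr|\le1$, it does not fail, and every suffix $w'$ of $w$ satisfies $|\Theta(w')|\le C$.*

### 4.2 Checking an inequality with exact counters

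A *dispute* starts with four meters, of values $z_1,\dots,z_4$. Its *deficit* is $\delta=-\sum_jz_j$. We want the player to win exactly when $\delta>0$.

We first achieve this with a *referee*, which has a finite control and finitely many exact counters, all initially $0$. One counter is called $n$, and the others stay in $\{0,\dots,n\}$. In one step, the referee compares its counters with each other and with $0$, and lets both sides make finite choices. It then resets each counter or adds $-1$, $0$ or $1$ to it, and acts on the meters.

We use the fact that a language is decidable in polynomial time if, and only if, it is accepted by a two-way alternating multihead finite automaton [CKS81, Kin88]. On an input made of a fixed number of unary blocks of length at most $n$, a head position is a block number and a counter bounded by $n$. So, for any property of the counters that is decidable in time polynomial in $n$, the referee can run a game that the player wins exactly when the property holds.

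Let $n_0=\max(520,2B+3)$. The referee works in three phases.

**Dictation.** At each step, $n$ is incremented, and the player chooses which of $33$ other counters to increment. If she increments the first one, the letter $(2,\lfloor2r\rfloor+1,0)$ is applied to all meters. Otherwise, $(2,\lfloor2r\rfloor,0)$ is applied. She ends the phase when she wishes.

Each meter has then nominally gained $2nr-E$, where the integer $E$ is determined by $n$ and the first counter. The other $32$ counters, eight per meter, are read as the base-$n$ digits of integers $(\gamma_j+B+1)n^7$. This defines $\gamma_1,\dots,\gamma_4$.

These parameters are *admissible* if $n\ge n_0$, all $|\gamma_j|\le B+1$, $\sum_j\gamma_j\le0$, and Lemma 6 with $m=n$ returns a word $w_j$ for each $\gamma_j$.

**Execution.** At each step, the player names an action for each open meter, either a letter or its closing. The $i$-th step is *correct* if the parameters are admissible and, for each open meter $j$, she names the $i$-th action of the sequence "$w_j$, then close". The words have length polynomial in $n$, so $i$ can be kept in a fixed number of counters, as digits in base $n+1$.

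The opponent either objects, or lets the actions be executed. The player wins when all four meters are closed.

**Objection.** The meters are abandoned. The referee runs the game that the player wins exactly when the contested step is correct.

**Lemma 7.** *With exact counters, the opponent wins a dispute if $\delta\le0$. If all $|z_j|\le B$ and $\delta\ge8n^{-7}$ for an integer $n\ge n_0$, then the player wins. She can do so with counters at most $n$ and nominal values in $[-C-1,C+1]$.*

*Proof.* The opponent keeps the meters at least nominal, and objects to the first incorrect step, which makes him win. If all steps are correct and all meters get closed, then $z_j+2nr-E\le\Theta(w_j)$ for each $j$. Hence $z_j<\gamma_j$ and $\sum_jz_j<0$, which is impossible when $\delta\le0$.

Now let $\delta\ge8n^{-7}$. The player dictates for $n$ steps. She keeps the total nominal gain in $[-1,1]$, which is possible since the two letters have gains in $(0,1)$ and $(-1,0)$. She dictates the multiples $\gamma_j$ of $n^{-7}$ such that
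$$z_j+n^{-7}\le\gamma_j<z_j+2n^{-7}.$$
These parameters are admissible. She then plays correct steps, and so wins any objection.

By Lemma 6, the difference between $\Theta(w_j)$ and the nominal value of meter $j$ is initially in $(0,1)$. Each letter preserves or halves the corresponding difference for the remaining suffix. So the nominal values stay in $[-C-1,C+1]$, and she closes every meter. ∎

### 4.3 Removing the counters

We now let the opponent maintain the counters, using data. At the start of a dispute, let $\omega=1$. We double $\omega$ at each dictation step that starts with $n=\omega$. The intended values of the data are
$$u=1/\omega,\qquad x_i=a_i/\omega\quad\text{for each counter }a_i.$$
The numbers $0$ and $\omega$ are represented by the constants $0$ and $1$. Initially, $u$ and the $x_i$ are also constants.

**Steps.** A step of the referee is simulated as follows.

1. The opponent announces the order relations among $0$, $\omega$ and the counters. For two of them, represented by $x$ and $y$, he *claims* $x=y$ if he announces equality, and $x+u\le y$ if he announces that the first is smaller.
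2. Both sides make their finite choices, as if the announcement were true. Let $\lambda=2$ if $\omega$ is to be doubled, and $\lambda=1$ otherwise.
3. The opponent writes new data $u'$ and $x'_i$, and claims $\lambda u'=u$. He claims $x'_i=0$ if counter $i$ is reset, and $\lambda x'_i=x_i+eu$ if it changes by $e\in\{-1,0,1\}$.
4. The player may start an audit. If she does not, the referee's actions on the meters are executed.

**Audits.** The player selects a value $x$ among the constant $1$ and the new data representing the counters. Everything else except $u$ is abandoned. The opponent then repeatedly chooses between two options:

- he *stops* and claims $x=0$, in which case the player loses unless she challenges;
- he writes new data $u',x'$, and claims $u'=u$, $x'=x-u$ and $x'\ge0$.

**Challenges.** We regard an equation as two inequalities. Every claim then says that a sum of four terms is nonnegative, where each term is a datum, the opposite of a datum, or a constant in $\{-1,0,1\}$. Each term is the value of a pair of variables: $(b,t)$, $(t,b)$, or $(b,b+c)$ for a newly picked $b$.

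The player may challenge any claim when it is made. This starts a *new dispute* with these four pairs as meters, and everything else is forgotten. The deficit of the new dispute is the amount by which the claim is violated.

**Shortcuts.** At the start of any dispute, the player may bypass the referee. She then selects $\gamma_1,\dots,\gamma_4\in n_0^{-7}\mathbb Z$, with $|\gamma_j|\le B+1$ and $\sum_j\gamma_j\le0$. The words given by Lemma 6 for $n=n_0$ and $m=E=0$ are applied to the meters, and she wins if she then closes them all. There are finitely many such words, and they are stored in the control.

Let $\Pi$ be the resulting program, started with a dispute on four meters of value $0$. A challenge reuses the same control and variables, so $\Pi$ is finite. It is short-lived, because each step rewrites all data and all open meters that are still in use.

**Lemma 8.** *The opponent wins $\Pi$ for $p=r$.*

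*Proof.* He announces the true order relations, and writes the intended data, which lie in $[0,1]$. In an audit, he subtracts $u$ exactly until he reaches $0$. All his claims are true, so every dispute has deficit at most $0$ and is refereed exactly. The strategy of Lemma 7 prevents the player from winning within any such dispute. The same argument applies to shortcuts. ∎

**Lemma 9.** *Let $n\ge n_0$. In $\Pi$, the player wins from every dispute with all $|z_j|\le B$ and deficit at least $8n^{-7}$.*

*Proof.* The proof is by induction on $n$. For $n=n_0$, she uses a shortcut, with the $\gamma_j$ chosen as in Lemma 7.

Let $n>n_0$ and $W=2n$. She follows the strategy of Lemma 7, so that $\omega\le W$, and keeps all data in $[-B,B]$. She challenges any claim that is violated by at least $W^{-6}$. Since $(n-1)^7\ge(n-7)n^6\ge512n^6$, we have
$$W^{-6}\ge8(n-1)^{-7},$$
so she then wins by the induction hypothesis. We may therefore assume that all violations are smaller than $W^{-6}$.

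Consider the invariant
$$|u-1/\omega|\le W^{-4},\qquad|x_i-a_i/\omega|\le W^{-2}\ \text{ for all }i,\tag{6}$$
which holds initially. While it holds, a false announcement would violate a claim by at least $W^{-1}-3W^{-2}>W^{-6}$. So the announcements are true, and if (6) never fails, she wins by Lemma 7.

When (6) first fails, the claims of step 3 show that it still holds with both bounds doubled. She then starts an audit. She audits the constant $1$ if the bound on $u$ fails, and an offending $x_i$ otherwise.

Let $x$ be the audited value, and $a\le W$ the integer that it should represent. During the audit, $u$ drifts by less than $W^{-6}$ per subtraction. After $j\le a+1$ subtractions, the current value is thus within $j^2W^{-6}$ of
$$\frac{a-j}{\omega}+\Bigl(x-\frac a\omega\Bigr)-j\Bigl(u-\frac1\omega\Bigr),$$
where $x$ and $u$ are the values at the start of the audit.

In particular, the current value is within $3W^{-2}$ of $(a-j)/\omega$. So it exceeds $W^{-6}$ for $j<a$, and is less than $-W^{-6}$ for $j=a+1$. For $j=a$, its absolute value is at least

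- $\omega(W^{-4}-W^{-5})$ if the bound on $u$ fails, since then $x=1$ and $a=\omega$;
- $W^{-2}-W^{-3}-W^{-4}$ otherwise.

Both numbers exceed $W^{-6}$. The opponent can therefore neither stop nor make $a+1$ subtractions without a violation of at least $W^{-6}$. This contradicts our assumption. ∎

*Proof of Theorem 3.* Let $\max(0,r-1)<p<r$. The player plays $\Pi$ as for parameter $r$, with one exception: in the initial dispute, she uses an interval of length $p$ the first time she raises the first meter.

From then on, the nominal values are those of a dispute started with $z_1=p-r$ and $z_2=z_3=z_4=0$. Its deficit is $r-p>0$, so she wins by following the strategy of Lemma 9 for that dispute, with $n$ large enough.

The data stay in $[-B,B]$ and the nominal values in $[-C-1,C+1]$. Her offers are therefore bounded independently of $p$. Lemmas 8 and 5 conclude. ∎

This completes the proof of Theorem 1.

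## 5 Conclusions and perspectives

We characterized the positive reals that are the permissiveness of a timed automaton. Outside the Liouville numbers, exponential-time computability is the only constraint. An algorithm for automata with cycles thus cannot always return a rational, or even algebraic, value. Exact comparison with positive rational thresholds remains possible, in exponential time.

Several questions remain. The number of clocks in our construction depends on $r$, and we do not know which values arise with a given number of clocks. It would also be interesting to characterize the largest safe guard enlargements. Our construction relies on both the player and the opponent, and does not directly apply to that setting.

## A Proofs of Section 2

*Proof of Lemma 1.* Let $Q=8N+\lceil1/r\rceil$. By Dirichlet's theorem, there are integers $1\le b\le Q$ and $1\le a\le rQ+1$ such that $|br-a|<1/Q$.

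For each pair in this range, compute an approximation $e'$ of $e=br-a$ with relative error $1/(16N)$. Keep a pair with $|e'|\le1/(4N)$. Since $r$ is irrational, $e'\ne0$.

By a division, find $m\ge1$ such that $m|e'|\le2$ and $me'$ is within $1/(4N)$ of $(j+\frac12)/N$ modulo $1$. Then $|me-me'|<1/(4N)$. So $K=mb$ is suitable, and $c$ is $ma+\lfloor me'\rfloor$. ∎

*Proof of Corollary 1.* Assume that $r$ has feasible distances. Comparing it with the multiples of $2^{-n}$ computes it within $2^{-n}$ in time $2^{O(n)}$.

Moreover, when $a/b\ne r$, the output for $N=2$ is a nonzero rational with polynomially many bits. Only $1\le a\le(r+1)b$ needs to be considered, since all other fractions are at distance at least $\min(r,1)$. This gives $|r-a/b|\ge2^{-(b+1)^\mu}$ for some $\mu$.

Conversely, rationals have feasible distances. In the remaining cases, let $L$ be the assumed lower bound on $|r-a/b|$. Computing $r$ within $L/N$ gives the required relative error. Under the hypotheses of either item, this takes polynomial time. Theorem 1 concludes. ∎

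## B Proof of Lemma 2

Budget games are close to the consumption games of [BCKN12], which have no copies, splits or carries. That paper also reduces finiteness to an $\omega$-regular game, and treats resources one at a time. Its bounds are polynomial in the numerical values involved, whereas we need bounds polynomial in $\log G$.

### B.1 Deciding whether $G^*$ is finite

We define a game in which Eve only declares which registers are *live*. Initially none is. Tested registers must be live, and carries impose no condition.

If a live new register occurs in a copy or a split with right-hand side $x_h$, then the old register $h$ must be live, and we draw a *link* from it to the new one. Adam's moves link each live register to itself. A link is *costly* if it comes from a split whose two parts are live. Eve must meet her original objective, and ensure that no chain of links contains infinitely many costly ones.

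If Eve wins the budget game for some $G$, she wins this game by declaring live the registers of value at least $1$. Indeed, values do not increase along links, and decrease by at least $1$ along costly links.

A nondeterministic Büchi automaton with $O(d)$ states recognizes the plays having a bad chain. It has an equivalent deterministic parity automaton with $2^{O(d\log d)}$ states and $O(d)$ priorities [Pit07]. Parity games are positionally determined, and those of size $S$ with $k$ priorities are solved in time $S^{O(k)}$ [Zie98]. So our game is solved in time $(2s)^{\operatorname{poly}(d)}$. If Eve wins, she has a finite-memory strategy whose reachable product with the game has $S\le s\,2^{\operatorname{poly}(d)}$ states.

In this product, no costly link lies on a cycle of links, since Adam could repeat that cycle. For a state and a live register, let $k\le dS$ be the largest number of costly links on a chain starting there.

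In the budget game, Eve follows this strategy. She gives each live register the value $2^k$, and the other registers the value $0$. Adam's moves do not increase $k$, so live registers always hold at least $2^k$. All copies, splits and tests are then satisfied, and so are all carries if $G=2^{dS+1}$.

This proves the first item. It also shows that a finite $G^*$ is at most $2^{O(s)}$ when $d$ is fixed.

### B.2 Approximating $G^*$

Fix $d$. Given an integer $G\ge2$, let $G'=(1+1/N)G+1$. We describe a test, running in time polynomial in $s+N+\log G$, that accepts if Eve wins with $G$, and accepts only if she wins with $G'$.

This suffices. A binary search between $2$ and $2^{O(s)}$ finds an integer $\hat G$, equal to $2$ or rejected, such that $\hat G+1$ is accepted. It satisfies the second item.

The test is built in three steps.

**Rounding the smaller part of each split.** Let $\theta=1/(10N\lceil\log_2G\rceil)$ and $\eta=\theta/3$. Then
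$$2(1+\eta)G^\theta-\frac1{1+\eta}\le1+\frac1N.\tag{7}$$
Let $F$ consist of $0$ and the powers $(1+\eta)^j\le G'$, for $j\ge0$. This set has polynomial size.

For $\lambda\ge1$, we define a game $\mathcal C_\lambda$ on the same graph, with registers $y_i$. When Eve takes an edge, she announces a number $\nu_i\in F$ for each register, and designates one part of each split. For each carry $x'_i+x'_j\le x_h+G$, she announces $\alpha\in F$ with $\nu_i+\nu_j\le\alpha+G'$, and must have $y_h\ge\alpha$. Tests are unchanged.

Adam then selects each $y'_i$ among the following values, and Eve loses if it is negative:

- the number $\nu_i$;
- $y_h$, for a copy $x'_i\le x_h$;
- $y_h-\lambda\nu_j$, for a split $x'_i+x'_j\le x_h$ whose designated part is $j$.

If Eve wins $\mathcal C_1$, she wins the budget game with $G'$. Indeed, when Adam always selects the least value, the $y'_i$ satisfy all the constraints.

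Conversely, if she wins the budget game with $G$, she wins $\mathcal C_{1+\eta}$. Let $f(x)=x^{1+\theta}$ for $x\ge1$, and $f(x)=0$ for $x<1$. She follows her strategy and maintains $y_i\ge f(x_i)$. She takes for $\nu_i$ the least element of $F$ that is at least $f(x'_i)$. It exists by (7), and is at most $(1+\eta)f(x'_i)$. Copies and tests then cause no difficulty.

In a split with parts $a\ge b$, she designates the part $j$ of value $b$. We have
$$f(a+b)-f(a)\ge(1+\theta)f(b)\ge(1+\eta)\nu_j.$$
The first inequality follows from convexity if $b\ge1$, and is trivial otherwise. So the invariant is preserved.

In a carry, she takes for $\alpha$ the largest element of $F$ that is at most $f(x_h)$. Then $\alpha\ge(x_h-1)/(1+\eta)$, while $\nu_i+\nu_j\le(1+\eta)G^\theta(x_h+G)$. Since $x_h\le G$, (7) gives $\nu_i+\nu_j-\alpha\le G'$.

**Removing copies.** In $\mathcal C_\lambda$, each new register is either a constant or descends from a single old register. We write
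$$y_i=\nu(i)-\lambda\sum_{S\ni i}c_S,$$
where $\nu(i)\in F$ is stored in the vertex, and there is one counter $c_S$ for each nonempty set $S$ of registers.

At an update, the content of $c_S$ moves to the counter of the set of new registers descending from members of $S$. It is dropped if this set is empty. An amount $\nu_j$ subtracted for register $i$ is added to $c_{\{i\}}$.

We thus obtain a game of polynomial size with $D=2^d-1$ counters, initially $0$, of the following form. Each edge has a partial map $\varphi$ on counters and nonnegative rational increments $\alpha_j$, and performs
$$c'_j=\alpha_j+\sum_{\varphi(i)=j}c_i.$$
At each vertex, Eve must pass tests of the form $\lambda(\beta+\sum_{i\in J}c_i)\le\gamma$, with $\beta\ge0$. Every counter occurs in a test at every vertex.

We also store in the vertex a numbering of the counters by age. After each edge, counters are ordered by the least number of an old counter moving into them, and those receiving no counter come last. Then $\varphi(j)$ is at most the number of distinct images of $1,\dots,j$. Hence
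$$\varphi(j)\le j\text{ whenever it is defined},\qquad\varphi(j)=j\implies\varphi(i)=i\text{ for all }i\le j.\tag{8}$$

**Removing the youngest counter.** Consider a game of this form with $V$ vertices, satisfying (8). Call *stretch* a sequence of consecutive edges with $\varphi(D)=D$. We claim that if Eve wins, she can win with at most $V$ positive increments of counter $D$ in any stretch.

Assume first that she wins the infinite plays. We restrict the counters to multiples of $1/Q$, where $Q$ is a common denominator of the increments. The tests then leave finitely many winning counter vectors at each vertex.

Eve plays as if the counters had an *imagined* value, which dominates the real one and is maximal among the winning vectors of the current vertex. After each move, she updates the imagined vector and increases it to a maximal winning one. Updates and tests are monotone, so this strategy is winning.

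Along a stretch, $\varphi$ is the identity by (8). The imagined vector is thus nondecreasing, and it changes at each positive increment. Two comparable maximal vectors are equal, so the edges that increment counter $D$ have distinct source vertices. This proves the claim in this case.

If Eve loses the infinite plays, she wins within some number $T$ of moves, because there are finitely many configurations. We add a counter that counts all moves and is bounded by $T$, and apply the same argument. This counter is only used to obtain her strategy.

Now let $0<\xi\le1$. We remove counter $D$, and store an upper estimate of it in the vertex. By (8), this counter only receives from itself and from increments. After each positive increment, we round the estimate up to a number of the form
$$\alpha_{\min}\Bigl(1+\frac{\xi}{2(V+1)}\Bigr)^j,\qquad j\ge0,$$
and Eve loses if it exceeds $2(V+1)\alpha_{\max}$. Here $\alpha_{\min}$ and $\alpha_{\max}$ are the extreme positive increments; if there are none, all counters stay at $0$. When the counter moves into another one, or occurs in a test, its estimate is added to the corresponding increment or to the constant $\beta$.

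The new game has the same form, satisfies (8), and has $D-1$ counters. Its encoding has size polynomial in the old size and in $1/\xi$. It only overestimates, so a win for $\lambda$ in the new game gives a win for $\lambda$ in the old one.

Conversely, under the strategy of the claim, each estimate results from at most $V+1$ roundings. It thus exceeds the true value by a factor of at most $1+\xi$, and stays in range. By linearity of the updates, the same factor bounds the error on the other counters. So a win for $\lambda$ in the old game gives a win for $\lambda/(1+\xi)$ in the new one.

We perform this elimination $D$ times, with $\xi=\eta/(2D)$, so that $(1+\xi)^D\le1+\eta$. Since $D$ is a constant, we obtain a finite reachability or safety game of polynomial size, which we solve for $\lambda=1$. Eve wins it if she wins $\mathcal C_{1+\eta}$, and only if she wins $\mathcal C_1$. This is the required test. ∎

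## C Proof of Lemma 6

Let $N=n^7$ and $\mu=\gamma-E+(2m+2)r$. Taking $j=0$ in the definition of Kronecker-feasibility gives $r$ with any inverse-polynomial precision. So we can find an integer $j$ such that
$$\Bigl(\frac j{4N},\frac{j+1}{4N}\Bigr)\subseteq\Bigl(-\mu,-\mu+\frac1N\Bigr).$$
Applying the definition to $j\bmod4N$, and adjusting the integer part, we get $K'\ge1$ and $c$ with $K'r-c$ in this interval. Then $K=K'+2\ge3$ satisfies
$$\gamma-1/N<c-Kr+E-2mr<\gamma.$$
It remains to find a word $w$ with $(K(w),c(w))=(K,c)$.

Let $K_0=K$. While $K_i\ge9$, let $K_{i+1}=\lfloor(K_i-3)/2\rfloor$, so that $K_i=2K_{i+1}+1+k$ with $k\in\{2,3\}$. Once $3\le K_i\le8$, subtract $2$ or $3$ at each step so as to reach $K_L=1$. We have $1\le L=O(\log K)$, which is polynomial in $n$.

Let $c_i=\lfloor K_ic/K\rfloor$ for $i<L$, and $c_L=0$. By (5), these pairs are those of the suffixes of a word whose constants are $c_i-2c_{i+1}$ at the halving steps, and $c_i-c_{i+1}$ at the other steps. We return this word if all its constants have absolute value at most $C$, and fail otherwise.

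Finally, assume $|E-2mr|\le1$. Then $|c-Kr|\le B+3$, and hence $|c_i-K_ir|\le B+4+r\le C$ for all $i$. The constants of the word therefore have absolute value at most $3(B+4+r)+4r\le C$, and the algorithm does not fail. ∎
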